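# A converse to Haughton's theorem for discrete DAG models with hidden variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that the Bayesian information criterion (BIC) can be valid for a discrete DAG model with hidden variables only if the model is, up to closure, a curved exponential family. Validity means an $O_p(1)$ error for every true distribution in a neighborhood of the model, and the prior may have any positive continuous density on the network parameters. If the model has smaller dimension than its nested Markov model, BIC already fails inside the model: wherever the hidden variables have no effect, it underestimates the log marginal likelihood by at least $\frac12\log N-O_p(1)$. We also classify the graphs whose models are topological manifolds, or satisfy BIC under the uniform prior, for all observed state spaces. They are the graphs whose hidden variables can be deleted without changing the model.

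## 1 Introduction

A directed acyclic graph (DAG) defines a family of distributions by attaching a conditional probability table to each node. When some nodes are hidden, the model consists of the resulting margins on the observed nodes. A Bayesian compares such models through their marginal likelihoods. These integrals are hard to evaluate, and they are commonly replaced by BIC.

BIC was justified by Schwarz (1978) for linear exponential families and by Haughton (1988) for curved exponential families (CEFs). Geiger, Heckerman, King and Meek (1999, 2001) showed that many DAG models with hidden variables are stratified exponential families but not CEFs. They asked whether BIC remains valid for this larger class. They also left undetermined, apart from one family of naive Bayes models, whether the singularities they found are topological.

Here we address the first question for every DAG with finitely many states at each node. The prior may have any positive continuous density on the network parameters, so all Dirichlet priors are covered. We prove that if BIC is valid for all true distributions in a neighborhood of the model, then the closure of the model in that neighborhood is a CEF. Haughton's smoothness hypothesis is in this sense necessary. Our main tool is a pointwise result: at a distribution in which the hidden variables have no effect, any singularity forces an error of at least $\frac12\log N-O_p(1)$, where $N$ is the sample size.

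We then turn to topology. Fix the graph and the numbers of hidden states. We show that one d-separation condition decides whether, for all observed state spaces, the model is a CEF, is a topological manifold, or satisfies BIC under the uniform prior.

That BIC can fail is known. Watanabe (2009) identified the correct coefficient of $\log N$, for a true distribution in the model, by resolution of singularities. Rusakov and Geiger (2005) computed it for naive Bayes models with two classes and binary features, and found that it differs from half the dimension at singular points. Yamazaki and Watanabe (2003) bounded it for two-layer networks. Zwiernik (2011) treated binary trees, and Drton et al. (2025) treated factor analysis. Drton and Plummer (2017) built a selection criterion on such coefficients.

These computations proceed one family at a time. For a general DAG no formula is available for either the coefficient or the dimension, which can be far below the number of parameters. Our proof compares the two numbers without computing them.

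## 2 Background

We fix notation and state the results we use on nested Markov models, marginal likelihoods and group actions. For semialgebraic sets we refer to Benedetti and Risler (1990). Smooth means $C^\infty$, and manifolds have no boundary.

### 2.1 DAG models with hidden variables

Let $G$ be a DAG with observed nodes $O$ and hidden nodes $H$. Fix an order of the nodes in which parents precede children, and list $O$ in this order as $v_1,\dots,v_n$. Node $a$ has $r_a\ge2$ states, parents $pa(a)$, and observed parents $op(a)$.

The *network parameters* $\theta$ are the tables $\theta_a(x_a\mid x_{pa(a)})$. The strictly positive tables form an open polytope $\Theta$ with compact closure $\overline\Theta$. Put
$$g(\theta)(x_O)=\sum_{x_H}P_\theta(x),\qquad P_\theta(x)=\prod_a\theta_a(x_a\mid x_{pa(a)}).$$
The polynomial mapping $g$ is defined on the whole affine span of $\Theta$.

Let $\Delta$ be the open simplex of positive distributions of $x_O$. The *model* is $M=g(\Theta)$, and $\overline M$ is its closure in $\Delta$. Both sets are semialgebraic. Their dimension $d$ equals the maximal rank of the Jacobian of $g$, which is attained on a dense open set (Geiger et al., 1999). The passage to natural parameters is a diffeomorphism, so a subset of $\Delta$ is a CEF exactly when it is a smooth submanifold. By splitting states, one sees that $M$ contains the models obtained by giving hidden nodes fewer states.

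Let $M_0\subseteq M$ be the set of positive distributions of the form
$$p(x_O)=\prod_{v\in O}p(x_v\mid x_{op(v)}).$$
These are the distributions obtained when the hidden variables have no effect. The uniform distribution $u$ is one of them.

### 2.2 Nested Markov models

For $S\subseteq O$, let $H_S$ be the set of hidden nodes that have a directed path to $S$ with all intermediate nodes hidden. Put $S^+=S\cup H_S$ and
$$Q_S(\theta)=\sum_{x_{H_S}}\ \prod_{a\in S^+}\theta_a(x_a\mid x_{pa(a)}).$$
Thus $Q_O=g$. The *tail* $tl(S)$ is the set of observed parents of nodes in $S^+$, and the *head* is $hd(S)=S\setminus tl(S)$.

Call an edge $h\to a$ a *hidden edge* if $h$ is hidden. The hidden edges within $S^+$ divide it into connected components, whose observed parts are the *districts* of $S$. Starting from $O$, one may repeatedly pass to a district or delete a node of the current head. A nonempty set obtained in this way is *intrinsic* if it has a single district. These are the usual notions for the latent projection of $G$.

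Let $\mathcal N\subseteq\Delta$ be the positive part of the *nested Markov model* of that projection. It is defined by conditional independence and Verma constraints, and does not depend on the numbers of hidden states.

**Proposition 1** (Tian and Pearl, 2002; Evans and Richardson, 2019; Richardson et al., 2023)

*(a) For each intrinsic set $S$ there is a smooth mapping $\rho_S$ on $\Delta$ such that $Q_S(\theta)=\rho_S(g(\theta))$ whenever $\theta\in\overline\Theta$ and $g(\theta)\in\Delta$.*

*(b) The set $\mathcal N$ contains $M$, is cut out of $\Delta$ by polynomial equations, and is a smooth manifold of dimension*
$$D=\sum_{S\text{ intrinsic}}D_S,\qquad D_S=\prod_{v\in hd(S)}(r_v-1)\prod_{w\in tl(S)}r_w .$$

Evans (2018) proved that the model with unrestricted hidden state spaces has dimension $D$. Hence $d<D$ means that the chosen numbers of hidden states impose an additional equality constraint.

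### 2.3 The marginal likelihood

A prior is *admissible* if it has a positive continuous density on $\Theta$. Let $\mu$ be its image under $g$. Draw $N$ independent observations from $p\in\Delta$, with empirical distribution $\hat p$. Put $\ell(q)=N\langle\hat p,\log q\rangle$ and $\hat\ell=\sup_M\ell$. The marginal likelihood and BIC are
$$P(Data\mid M)=\int e^{\ell(q)}\,d\mu(q),\qquad \mathrm{BIC}=\hat\ell-\frac d2\log N .$$
Following Geiger, Heckerman and Meek (1996), the penalty uses the dimension of the model. We say that BIC is *valid at $p$* if $\log P(Data\mid M)=\mathrm{BIC}+O_p(1)$. For a CEF with a smooth positive prior density in local coordinates, the Laplace approximation used by Haughton gives validity throughout a neighborhood of the family.

Write $B(p,\epsilon)$ for an open Euclidean ball. The following bound is standard.

**Lemma 2** *If the data come from $p\in\overline M$, then*
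$$\log P(Data\mid M)\ge\hat\ell+\log\mu\big(B(p,N^{-1/2})\big)-O_p(1).$$
*Consequently, if BIC is valid at $p$, then $\mu(B(p,\epsilon))\le C_p\,\epsilon^d$ for all $\epsilon>0$.*

**Proof:** Uniformly for $q$ in the ball,
$$\hat\ell-\ell(q)\le N\,KL(\hat p\,\|\,q)\le N\sum_x\frac{(\hat p(x)-q(x))^2}{q(x)}=O_p(1).$$
Integration over the ball gives the first claim. If BIC is valid, the nonrandom sequence $N^{d/2}\mu(B(p,N^{-1/2}))$ is therefore bounded. Monotonicity in the radius gives the second claim. □

### 2.4 Group actions

We need two results of Smith theory. They concern mod 2 cohomology manifolds, a class that includes topological manifolds. For semialgebraic sets the dimension below is the usual one.

**Proposition 3** (Borel, 1960, Chapters V and XIII) *Let $\Gamma=(\mathbb Z/2)^L$ act on a metrizable mod 2 cohomology manifold of dimension $m$, fixing a point $x$. For each subgroup $K$, the component through $x$ of the fixed set of $K$ is a mod 2 cohomology manifold, of dimension $m(K)$ say. Moreover,*
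$$m-m(\Gamma)=\sum_{K\text{ of index }2}\big(m(K)-m(\Gamma)\big).$$

## 3 Models that satisfy BIC are CEFs up to closure

We begin with a naive Bayes model that has two classes and two ternary features. Its distributions can be written as
$$m_1\otimes m_2+t(1-t)\,a\otimes b,$$
where $m_1,m_2$ are the margins, $t$ is a class probability, and $a,b$ are differences of class-conditional distributions. There are nine parameters, and $d=7$. To obtain a given product distribution it suffices to fix $m_1$ and $m_2$ and to set $b=0$. These are only six conditions, so a ball of radius $\epsilon$ has prior mass at least of order $\epsilon^6$. By Lemma 2, BIC fails.

In a general network we cannot count conditions in this way. Instead we construct a part of the fiber whose codimension is at most the rank of the Jacobian there. Such a part need not exist for an arbitrary real polynomial mapping, as the zero fiber of $x^2+y^2$ shows. The construction fibers a zero set by kernels, a familiar device for multilinear mappings (see Kopparty et al., 2020).

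**Lemma 4** *Let $p\in M_0$.*

*(a) The set $\overline\Theta\cap g^{-1}(p)$ is connected.*

*(b) There is a nonempty smooth manifold $Z\subseteq\Theta\cap g^{-1}(p)$, of some codimension $k$ in $\Theta$, such that the Jacobian of $g$ has rank at least $k$ at every point of $Z$.*

**Proof:** Write $x_j$ for the state of $v_j$ and $p_j$ for the table $p(x_j\mid x_{op(v_j)})$. Let $\eta$ collect the tables of the hidden nodes, and write $\theta_{v_j}=p_j+\delta_j$. Each row of $\delta_j$ sums to zero. Define the arrays
$$F_j(\theta)=P_\theta(x_1,\dots,x_j)-P_\theta(x_1,\dots,x_{j-1})\,p_j,\qquad 1\le j\le n.$$
The mapping $F=(F_1,\dots,F_n)$ is a linear function of $g(\theta)$, and $F(\theta)=0$ if and only if $g(\theta)=p$.

Let $y$ range over the states of the hidden parents of $v_j$. Then
$$F_j(\theta)=\sum_yP_\theta(x_1,\dots,x_{j-1},y)\,\delta_j(x_j\mid x_{op(v_j)},y).$$
The first factor involves only nodes that precede $v_j$. Hence
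$$F_j=L_j(\eta,\delta_1,\dots,\delta_{j-1})\,\delta_j \qquad (1)$$
for a matrix $L_j$ with polynomial entries.

For (a), start at any point of the set and shrink $\delta_n$ linearly to zero. By (1), $F$ remains zero. Now $F_n$ vanishes regardless of the other parameters, so we can shrink $\delta_{n-1}$ to zero, and so on. The path stays in $\overline\Theta$. It ends in the convex set where all $\delta_j$ vanish, which lies in the fiber.

For (b), we construct manifolds $Z_j$ in the space of positive tables $(\eta,\delta_1,\dots,\delta_j)$. Let $Z_0$ consist of all positive $\eta$. Given $Z_{j-1}$, let $k_j$ be the maximal rank of $L_j$ on it. Over the nonempty open subset of $Z_{j-1}$ where this rank is attained, the kernels of $L_j$ form a smooth vector bundle. Let $Z_j$ be the open part of this bundle on which $p_j+\delta_j$ is positive. It contains the zero section and has codimension $k_1+\dots+k_j$.

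Put $Z=Z_n$ and $k=\sum_jk_j$. Then $F=0$ on $Z$. By (1), the Jacobian of $F$ with respect to $(\delta_1,\dots,\delta_n)$ is block triangular with diagonal blocks $L_j$. Its rank on $Z$ is therefore at least $k$, and the same holds for $g$. □

The next lemma identifies the dimension in the smooth case. It is proved in the Appendix.

**Lemma 5** *If $M$ is a smooth manifold near a point of $M_0$, then $d=D$.*

**Theorem 6** *Let the prior be admissible, and let the data come from $p\in M_0$. Unless $M$ contains a neighborhood of $p$ in $\mathcal N$,*
$$\log P(Data\mid M)-\mathrm{BIC}\ \ge\ \tfrac12\log N-O_p(1). \qquad (2)$$
*In particular, (2) holds at every point of $M_0$ where $M$ is not a smooth manifold. If $d<D$, it holds at every point of $M_0$.*

**Proof:** Take $Z$ and $k$ from Lemma 4. Since $d$ is the maximal rank, $k\le d$. A tube of radius proportional to $\epsilon$ around a small compact piece of $Z$ is mapped into $B(p,\epsilon)$. The prior density is bounded below on this tube, so for some $c>0$ and all small $\epsilon$,
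$$\mu(B(p,\epsilon))\ge c\,\epsilon^k . \qquad (3)$$
If $k\le d-1$, Lemma 2 gives (2).

Suppose that $k=d$, and pick $\theta^*\in Z$. The Jacobian has maximal rank at $\theta^*$, hence constant rank nearby. By the analytic constant rank theorem there are open neighborhoods $V\subseteq\Theta$ of $\theta^*$ and $W\subseteq\Delta$ of $p$, and an analytic submersion $\Phi$ on $W$, such that $g(V)=\Phi^{-1}(0)$. This set is a $d$-dimensional manifold contained in $M$. We show that it is all of $M$ near $p$.

The function $\Phi\circ g$ is analytic on the open subset $g^{-1}(W)$ of the affine span of $\Theta$, and it vanishes on $V$. It therefore vanishes on the connected component $\Omega$ of $g^{-1}(W)$ that contains $\theta^*$. By Lemma 4(a), $\Omega$ contains $\overline\Theta\cap g^{-1}(p)$. Thus the compact set $g(\overline\Theta\setminus\Omega)$ misses $p$. Every point of $M$ close enough to $p$ consequently lies in $g(\Omega)\subseteq\Phi^{-1}(0)$.

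So $M$ is a smooth manifold near $p$. By Lemma 5 it has the dimension of $\mathcal N$, and hence contains a neighborhood of $p$ in $\mathcal N$. □

The condition $d<D$ can be checked with Proposition 1 and the randomized rank algorithm of Geiger et al. (1999). It holds whenever the network has fewer than $D$ parameters, but also in other cases. For example, the Verma graph with all five variables binary has 12 parameters, $D=11$ and $d=10$ (Evans and Richardson, 2019). By Theorem 6, no choice of Dirichlet hyperparameters makes BIC valid for this model.

A model with $d=D$ may still fail to be a CEF because it has a boundary in $\mathcal N$. We show next that BIC cannot hold both on a boundary and just outside it.

**Theorem 7** *Let $U\subseteq\Delta$ be an open set containing $M$. If BIC is valid at every point of $U$ for some admissible prior, then $\overline M\cap U$ is an open subset of $\mathcal N$, and hence a CEF.*

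*If BIC is valid on $U$ both for a Dirichlet prior and for the prior obtained by adding one to all its hyperparameters, then $M$ itself is a CEF.*

**Proof:** Theorem 6, applied at $u$, gives $d=D$. Parameters of maximal rank are dense, so $\overline M$ is the closure of its interior in $\mathcal N$. Let $\Sigma$ be its boundary in $\mathcal N$, and suppose that $\Sigma$ meets $U$.

Every point of $\Sigma$ is a limit of interior points and of exterior points. Hence $\Sigma$ separates a small connected open subset of $\mathcal N\cap U$. A semialgebraic set of dimension at most $D-2$ cannot do so. There is thus a point $p_0\in\Sigma\cap U$ near which $\Sigma$ is a smooth hypersurface, with the interior on one side and the exterior on the other. Choose a chart $q(y,s)$ of $\mathcal N$, with $y\in\mathbb R^{D-1}$ and $q(0,0)=p_0$, in which $\overline M$ is given by $s\ge0$. We also write $\mu$ for the prior in this chart.

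For a distribution $w$, put $f_w(y,s)=\langle w,\log q(y,s)\rangle$. The Hessian of $f_{p_0}$ at the origin is minus the Fisher information. By continuity and Pinsker's inequality, there are a closed ball $K$ about the origin, an open neighborhood $W\subseteq U$ of $p_0$, and $a>0$ such that for all $w\in W$:

- the Hessian of $f_w$ is at most $-2aI$ on $K$;
- $\langle w,\log q'\rangle\le f_w(0,0)-a$ for every $q'\in\mathcal N\setminus q(K)$.

The constant vector and the $D$ partial derivatives of $\log q$ are linearly independent. For small $y$ we can therefore choose bounded vectors $n_y$, with entries summing to zero, such that at $(y,0)$
$$\langle n_y,\partial_y\log q\rangle=0,\qquad\langle n_y,\partial_s\log q\rangle=-1.$$
Fix $\kappa>0$ and a closed ball $Y$ about $0$, so small that $Y\times\{0\}\subseteq K$ and that both $q(y,0)$ and $w_y=q(y,0)+\kappa n_y$ lie in $W$ for $y\in Y$.

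First let the data come from $w_y$. The gradient of $f_{w_y}$ at $(y,0)$ is $(0,-\kappa)$, and $\hat p=w_y+O_p(N^{-1/2})$. With $\varrho^2=|y'-y|^2+s^2$, Taylor's theorem gives, uniformly for $(y',s)\in K$,
$$\begin{aligned}\ell(q(y',s))-\ell(q(y,0))&\le-N\kappa s-Na\varrho^2+O_p(1)\sqrt N\varrho\\&\le-N\kappa s-\tfrac12Na|y'-y|^2+O_p(1).\end{aligned}$$
Both $q(y,0)$ and $p_0$ lie in $\overline M$, so their log likelihoods are at most $\hat\ell$. With probability tending to one, it follows that
$$e^{-\hat\ell}P(Data\mid M)\le e^{O_p(1)}J_N(y)+e^{-aN},$$
where
$$J_N(y)=\int_Ke^{-N\kappa s-Na|y'-y|^2/2}\,d\mu(y',s).$$
Since $J_N(y)$ is nonrandom and BIC is valid at $w_y$,
$$\liminf_{N\to\infty}N^{D/2}J_N(y)>0\qquad\text{for every }y\in Y. \qquad (4)$$

Next we use validity at the boundary points $q(y,0)$. By Lemma 2, $Y$ is the union over integers $C$ of the sets
$$\{y\in Y:\ \mu(B(q(y,0),\epsilon))\le C\epsilon^D\text{ for all }\epsilon>0\}.$$
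These sets are closed, because the mass of an open ball is lower semicontinuous in its center. By Baire's theorem one of them contains a ball $Y'$.

The strip $\{y'\in Y',\ 0\le s\le\epsilon\}$ is covered by $O(\epsilon^{1-D})$ balls of radius $O(\epsilon)$ centered on $q(Y'\times\{0\})$. Its mass is therefore $O(\epsilon)$, which implies
$$\int_{K\cap\{y'\in Y'\}}e^{-N\kappa s}\,d\mu=O(N^{-1}).$$
Let $Y''$ be the ball concentric with $Y'$ and of half its radius. Integrate $J_N$ over $Y''$, carrying out the Gaussian integral in $y$ first. Points with $y'\notin Y'$ contribute an exponentially small amount, so
$$\int_{Y''}J_N(y)\,dy=O\big(N^{-(D-1)/2}N^{-1}\big)=o(N^{-D/2}).$$
By Fatou's lemma this contradicts (4). Hence $\Sigma$ misses $U$, which proves the first claim.

For the second claim, suppose that the data come from $p\in(\overline M\cap U)\setminus M$. The product $\psi(\theta)$ of all table entries vanishes on the compact set $\overline\Theta\cap g^{-1}(p)$. Since $p$ is in the support of $\mu$, the posterior concentrates on neighborhoods of this set. The posterior mean of $\psi$ under the first prior thus tends to zero in probability. Up to a constant, this mean is the ratio of the two marginal likelihoods, so BIC cannot be valid for both priors. Hence $M=\overline M\cap U$. □

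## 4 Topological singularities and the classification of graphs

Geiger et al. (1999) rule out smoothness by exhibiting more independent tangent vectors at $u$ than the dimension allows. Such a count ordinarily says nothing about topology: the surface of a convex cone has too many tangent vectors at its tip, yet it is a topological manifold. We show that suitable tangent vectors do give a topological obstruction, because the model is invariant under relabeling of states.

Suppose that the number of states of each observed node is a power of two. Identify each observed state space with a vector space over $\mathbb Z/2$, and let $\Gamma$ be their product. A nontrivial character $\chi:\Gamma\to\{\pm1\}$ is *realized* if $u\cdot(1+t\chi)\in M$ for all small $t>0$.

**Lemma 8** *In this setting, suppose that $M$ is a topological manifold near $u$. Let $O'\subseteq O$, and let $M'$ be the set of margins on $O'$ of distributions in $M$. Then at most $\dim M'$ realized characters depend only on $x_{O'}$.*

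**Proof:** The group $\Gamma$ acts on $M$ by translating states. Write $\Gamma=\Gamma'\times\Gamma''$, where $\Gamma'$ translates the variables in $O'$ and $\Gamma''$ the others. The component through $u$ of the intersection of $M$ with a small ball about $u$ is an invariant manifold. Let $X$ be the component through $u$ of its $\Gamma''$-fixed set.

By Proposition 3, $X$ is a mod 2 cohomology manifold. Each of its points is the product of a member of $M'$ with a uniform distribution, so $\dim X\le\dim M'$.

Now apply Borel's formula to the action of $\Gamma'$ on $X$. The only fixed point is $u$. Each realized character of $\Gamma'$ has its own kernel, of index two, and this kernel fixes a segment through $u$. Each such character therefore contributes at least one to $\dim X$. □

For a large class of networks this settles the topological question.

**Theorem 9** *Suppose that the number of states of each observed node is a power of two. Suppose also that each hidden node with $c$ children has at least $2^c$ states, or at least $2^{c-1}$ states if it has no parents. Then $M$ is a topological manifold if and only if it is open in $\mathcal N$, and hence if and only if it is a CEF.*

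The second assumption is automatic when every hidden node is a parentless common cause of two nodes.

**Proof:** Let $S$ be intrinsic. Let $\chi$ be a character of the variables in $hd(S)\cup tl(S)$ that is nontrivial on each head variable. There are $D_S$ such characters. We show that each is realized.

Every tail node has a child in $S^+$. We can therefore factor $\chi=\prod_{a\in S^+}\chi_a$, where $\chi_h$ is a character of $x_{op(h)}$ for hidden $h$, and $\chi_v$ is a character of $(x_v,x_{op(v)})$ that is nontrivial in $x_v$ for observed $v$.

Attach a sign $y_e$ to each hidden edge $e$ within $S^+$. Let the state of $h\in H_S$ consist of the signs on its outgoing edges. Give each $a\in S^+$ the table proportional to
$$1+\epsilon_a\,\chi_a\prod_{e\ni a}y_e,$$
and give all other nodes uniform tables. The second term sums to zero over the states of $a$, so the normalizing factors are constants. Take $\epsilon_a=1$ for parentless hidden nodes, and discard the half of their states that have probability zero. For the other nodes take a small $\epsilon_a>0$. The assumed numbers of states suffice.

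Expand the product defining $Q_{S'}$, for any $S'\subseteq O$. A term survives summation over the signs only if it uses both ends or neither end of every hidden edge within $S^+$. Since $S^+$ is connected, it must use all of $S^+$ or none of it. Hence $Q_{S'}$ is proportional to $1+t\chi$, with $t=\prod_a\epsilon_a$, if $S\subseteq S'$, and is constant otherwise. Taking $S'=O$ shows that $\chi$ is realized.

Different intrinsic sets give different characters. Indeed, suppose that $S\not\subseteq S'$ and that both give $\chi$. By Proposition 1(a), $\rho_{S'}(u\cdot(1+t\chi))$ would be both constant and nonconstant.

Thus at least $D$ characters are realized. If $M$ is a topological manifold, Lemma 8 gives $d=D$. Since $M$ is connected, it has this dimension everywhere, and invariance of domain shows that it is open in $\mathcal N$. Conversely, an open subset of $\mathcal N$ is a CEF, and a CEF is a topological manifold. □

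We now allow arbitrary numbers of hidden states. Call the hidden nodes of $G$ *removable* if the following holds. Whenever an observed node $w$ precedes an observed node $v$ and is not a parent of $v$, the two are d-separated by the other observed nodes preceding $v$.

**Theorem 10** *Fix $G$ and numbers $r_h\ge2$ of hidden states. The following are equivalent.*

*(a) The hidden nodes are removable.*

*(b) $M=M_0$ for all observed state spaces.*

*(c) $M$ is a CEF for all observed state spaces.*

*(d) $M$ is a topological manifold for all observed state spaces.*

*(e) For all observed state spaces, BIC is valid at every $p\in\Delta$ under the uniform prior on $\Theta$.*

*If (a) fails, there are observed state spaces for which $M$ is not a topological manifold near $u$, and (2) holds at $u$ for every admissible prior.*

**Proof:** Assume (a). Since d-separation implies conditional independence (Pearl, 1988), the conditional distribution of $v$ given its observed predecessors does not depend on any nonparent. This gives (b). The conditional tables are smooth coordinates on $M_0$, so (b) implies (c), which implies (d).

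Assume (b), and let $p^*\in M_0$. Consider (1) for $p^*$ at any point of $\overline\Theta\cap g^{-1}(p^*)$. On tables $\delta_j$ that ignore the hidden parents, $L_j$ is multiplication by $p^*(x_1,\dots,x_{j-1})>0$. Hence the Jacobian of $g$ has rank at least $\dim M_0=d$ on this compact set. Cover the set by finitely many charts in which $d$ components of $g$ are coordinates. This gives $\mu(B(p^*,\epsilon))=O(\epsilon^d)$, and (3) gives the matching lower bound.

For data from $p\in\Delta$, take $p^*\in M_0$ with tables $p(x_v\mid x_{op(v)})$. The maximum likelihood estimate $\hat q$ has the empirical tables, so $\hat q=p^*+O_p(N^{-1/2})$. For $q\in M_0$,
$$\hat\ell-\ell(q)=N\sum_v\sum_{x_{op(v)}}\hat p(x_{op(v)})\,KL\big(\hat q_v(\cdot\mid x_{op(v)})\,\|\,q_v(\cdot\mid x_{op(v)})\big).$$
With probability tending to one, this is at least a positive constant times $N|q-\hat q|^2$ on $M_0$, and at most a constant times $N|q-\hat q|^2$ near $p^*$. The two bounds on $\mu$ now give (e).

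It remains to prove the last statement, which shows that (d) and (e) each imply (a). Suppose that (a) fails for the pair $w,v$. Give each of these nodes $R$ states, where $R$ is a power of two, and make the other observed nodes binary. Let $O'$ consist of $v$ and its observed predecessors. The margin on $O'$ depends only on the tables of nodes up to $v$, and none of these tables involves both $v$ and $w$. Hence $\dim M'=O(R)$.

By Lemma 11 of the Appendix, $G$ has a subgraph $T$ which is a tree, contains $v$ and $w$, and contains no node after $v$. Within $T$:

- each hidden node has either no parent and two children, or at least one parent and one child;
- each observed node is childless, except that $w$ may have one child and no parent.

Make the hidden nodes binary. For $a\in T$ let $\sigma_a$ be a nontrivial character of $x_a$. To each node $a$ that has a parent in $T$, assign the table proportional to $1+\epsilon m_a$, where
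$$m_a=\sigma_a\prod_{b\to a\text{ in }T}\sigma_b .$$
Give the remaining nodes uniform tables.

The sign of each hidden node of $T$ occurs in exactly two of the monomials $m_a$, and the sign of each observed node of $T$ in exactly one. Since $T$ is connected, shared hidden signs link all the monomials together. After summation over the hidden variables, only the empty product and the full product remain. Thus $\prod_{a\in T\cap O}\sigma_a$ is realized.

Varying $\sigma_v$ and $\sigma_w$ gives $(R-1)^2$ realized characters that depend only on $x_{O'}$. For large $R$ this exceeds $\dim M'$. By Lemma 8, $M$ is not a topological manifold near $u$, and Theorem 6 gives (2). □

## 5 Discussion

For discrete DAG models with admissible priors, BIC does not extend from curved to properly stratified families, apart from the question of closure in Theorem 7. The proof also makes precise the closing observation of Geiger et al. (1999) that the induced prior is usually unbounded. At a singular point $p\in M_0$, the ball $B(p,\epsilon)$ has prior mass at least of order $\epsilon^{d-1}$, while its intersection with the semialgebraic set $M$ has $d$-dimensional volume $O(\epsilon^d)$. The induced density is therefore always unbounded there.

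Several questions remain. When $d=D$, Theorem 7 uses true distributions just outside the model. We do not know whether validity on $M$ alone implies its conclusion. Theorem 6 concerns distributions in which the hidden variables have no effect, and it would be useful to extend it to distributions that merely need fewer hidden states than the model has. Finally, we do not know whether Theorem 9 holds without its assumptions on the numbers of states.

## Appendix

Here we prove the two auxiliary results used above. The first proof counts directions in a tangent space, as in Geiger et al. (1999), and perturbs the tables of one connected set at a time, as in Evans (2018). Mixed derivatives allow us to work with only two states of each hidden node.

**Proof of Lemma 5:** Let $M$ be smooth near $p\in M_0$. Define $\bar\theta\in\overline\Theta$ by putting every hidden node in state 1 with probability one, and giving each observed node the table $p(x_v\mid x_{op(v)})$. Then $g(\bar\theta)=p$.

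Fix an intrinsic set $S$. For $a\in S^+$, let $I_a$ be the indicator that all hidden parents of $a$ are in state 2. Choose perturbations of the tables of the form
$$E_v=I_v\,f_v(x_v,x_{op(v)}),\qquad E_h=I_h\,f_h(x_{op(h)})\big(1[x_h=2]-1[x_h=1]\big),$$
where $\sum_{x_v}f_v=0$ for $v\in S$ and $f_h\ge0$ for $h\in H_S$. For small $z_a\ge0$, the point $\theta(z)=\bar\theta+\sum_az_aE_a$ lies in $\overline\Theta$. Put $\gamma(z)=g(\theta(z))$.

For $A\subseteq S^+$, let $\partial_A$ denote differentiation once in each $z_a$ with $a\in A$, evaluated at $z=0$. Then
$$\partial_A\gamma=\sum_{x_H}\ \prod_{a\in A}E_a\prod_{a\notin A}\bar\theta_a .$$
This vanishes if some $a\in A$ has a hidden parent $h\notin A$, since $E_a$ requires $x_h=2$ and $\bar\theta_h$ requires $x_h=1$.

Let $\Phi$ be any smooth function near $p$. The chain rule expresses $\partial_{S^+}(\Phi\circ\gamma)$ as a sum, over partitions $\{A_1,\dots,A_m\}$ of $S^+$, of the terms
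$$d^m\Phi_p(\partial_{A_1}\gamma,\dots,\partial_{A_m}\gamma).$$
Since $S^+$ is connected by hidden edges, every partition with $m\ge2$ separates some node from a hidden parent. Its term is zero. With $\tau=\partial_{S^+}\gamma$, we obtain
$$\partial_{S^+}(\Phi\circ\gamma)=d\Phi_p(\tau). \qquad (5)$$

If $\Phi$ is a local defining function of $M$, then by continuity $\Phi(\gamma(z))=0$ for small $z\ge0$. So (5) shows that $\tau$ lies in the tangent space $T_pM$.

Now apply (5) to $\rho_{S'}$ for an intrinsic set $S'$. If $S\not\subseteq S'$, then $Q_{S'}(\theta(z))$ does not involve $z_v$ for $v\in S\setminus S'$, so $d\rho_{S'}(\tau)=0$. If $S'=S$, then
$$d\rho_S(\tau)=\sum_{x_{H_S}}\prod_{a\in S^+}E_a=\prod_{a\in S^+}f_a,$$
because each $h\in H_S$ has a child in $S^+$, which forces $x_h=2$.

Among these products is every function $\prod_{w\in hd(S)\cup tl(S)}\phi_w(x_w)$ in which $\phi_w$ sums to zero for head nodes and is the indicator of a state for tail nodes. To see this, assign each head factor to its own node and each tail indicator to a child of that tail node in $S^+$. For $v\in S\cap tl(S)$, include in $f_v$ a zero-sum function of $x_v$ that equals one at the indicated state. The vectors $d\rho_S(\tau)$ therefore span a space of dimension at least $D_S$.

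List the intrinsic sets as $S_1,S_2,\dots$ in order of nondecreasing size. Let $T_i$ be the common kernel in $T_pM$ of the maps $d\rho_{S_j}$ with $j<i$. The vectors $\tau$ constructed for $S_i$ lie in $T_i$, so $\dim T_i-\dim T_{i+1}\ge D_{S_i}$. Summing gives $d\ge D$. The reverse inequality follows from $M\subseteq\mathcal N$. □

The second result is a form of the tree construction used to prove completeness of d-separation (Geiger and Pearl, 1990; Meek, 1995).

**Lemma 11** *Let $w$ precede $v$, both observed, and let $Z$ be the set of other observed nodes preceding $v$. If $w$ and $v$ are d-connected given $Z$, then $G$ contains a tree $T$ with the properties stated in the proof of Theorem 10.*

**Proof:** Choose a d-connecting path $\pi$ with the fewest colliders. For each collider $c$, choose a directed path $\pi_c$ from $c$ to $Z$ that stops at its first node in $Z$. This path is trivial if $c\in Z$.

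Suppose that $\pi_c$ returns to $\pi$, first at $y$. Replace the section of $\pi$ between $c$ and $y$ by the corresponding section of $\pi_c$. The new path is d-connecting, and $c$ is no longer a collider. The node $y$ becomes a new collider only if the old section began with an edge out of $y$. By acyclicity that section was not directed from $y$ to $c$, so it contained another collider, which has also been removed. In either case the number of colliders falls, a contradiction.

Suppose next that $\pi_c$ meets $\pi_{c'}$ for some $c'\ne c$, and let $y$ be the first such node on $\pi_c$. Rerouting $\pi$ through $c\to\cdots\to y\leftarrow\cdots\leftarrow c'$ gives a d-connecting path in which at least two colliders are replaced by one. This is again a contradiction.

The union $T$ of $\pi$ and the paths $\pi_c$ is therefore a tree. Each of its nodes belongs to $Z\cup\{v,w\}$ or is an ancestor of that set, so none comes after $v$. Its observed nodes are thus $v$, $w$ and the final nodes of the paths $\pi_c$. Of these, only the endpoint $w$ can have a child in $T$. Every other node is either a fork of $\pi$, with no parent and two children, or has at least one parent and exactly one child. □
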